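\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bbm,braket}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{palatino,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand*{\cN}{\mathcal{N}}
\newcommand*{\cR}{\mathcal{R}}
\newcommand*{\cP}{\mathcal{P}}
\newcommand*{\tR}{\widetilde{\mathcal{R}}_{\sigma,\mathcal{N}}}
\newcommand*{\eye}{\mathbbm{1}}
\newcommand*{\strip}{\mathbb{S}}
\newcommand{\ketbra}[1]{\ket{#1}\!\bra{#1}}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\artanh}{artanh}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{A sharp remainder for a trace inequality\\ in quantum information theory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For a quantum channel $\cN$ and a density matrix $\tau$, the trace $\Theta_0$ of
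$\exp\{\log\sigma+\cN^\dag[\log\cN(\tau)-\log\cN(\sigma)]\}$ is at most $1$, and so is the trace
$\Theta_p$ of its Lie--Trotter approximant of order $p\in(0,1)$. We prove the stronger inequalities
\[
-\log\Theta_0\geqslant 2\pi\cot\Big(\frac{\pi p}{2}\Big)\frac{1-\Theta_p^{p/2}}{1+\Theta_p^{p/2}},
\qquad
1-\Theta_0\geqslant\frac{\pi p}{2}\cot\Big(\frac{\pi p}{2}\Big)(1-\Theta_p).
\]
They hold in finite dimensions for all positive trace preserving maps. They also hold for singular
matrices with $\supp(\tau)\subseteq\supp(\sigma)$, the exponential being taken on a suitable subspace.
When the dimension is unrestricted, the first inequality describes exactly the closure of the set of
attainable pairs $(\Theta_0,\Theta_p)$, and the constant in the second is optimal. A stability term can
be added to the second without lowering that constant.
\end{abstract}

\section{Introduction}

Our Hilbert spaces are finite dimensional, apart from an auxiliary one in Appendix~\ref{app-opt}, and
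logarithms are natural. Let $\rho$ be a density matrix and let $\sigma$ be nonnegative, with
$\supp(\rho)\subseteq\supp(\sigma)$. Their relative entropy is
$S(\rho\|\sigma)\equiv\tr\rho(\log\rho-\log\sigma)$. Its loss under a completely positive and trace
preserving (cptp) map $\cN$,
\begin{equation}
\Delta(\rho,\sigma,\cN)\equiv S(\rho\|\sigma)-S[\cN(\rho)\|\cN(\sigma)],
\end{equation}
is nonnegative. If all the matrices are strictly positive, the loss equals $S[\rho\|\tR(\rho)]$, where
\begin{equation}
\label{ruskai-map}
\tR(\tau)\equiv\exp\left\{\log\sigma+\cN^\dag\left[\log\cN(\tau)-\log\cN(\sigma)\right]\right\}.
\end{equation}

Ruskai \cite{ruskai} asked whether
\begin{equation}
\label{old}
\tr\tR(\tau)\leqslant\tr\tau
\end{equation}
(see also Ref.~\cite{zhang}). The special case
$\tr\exp(\log\rho^{AB}+\log\rho^{BC}-\log\rho^B)\leqslant1$ implies strong subadditivity. Datta and
Wilde \cite[Lemma 9]{datta-wilde} proved that, for cptp $\cN$ and $0<p<1$,
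\begin{equation}
\label{dw}
\tr\left\{\sigma^{p/2}\cN^\dag\left[\cN(\sigma)^{-p/2}\cN(\tau)^p\cN(\sigma)^{-p/2}\right]
\sigma^{p/2}\right\}^{1/p}\leqslant\tr\tau,
\end{equation}
and obtained \eqref{old} for strictly positive matrices by letting $p\to0$. Sharma \cite{sharma} extended
\eqref{ruskai-map} and \eqref{old} to nonnegative matrices.

Later work bears on \eqref{old} through the identity
\begin{equation}
\label{gibbs}
-\log\tr\tR(\tau)=\Delta(\rho,\sigma,\cN)+S[\cN(\rho)\|\cN(\tau)],
\qquad \rho=\frac{\tR(\tau)}{\tr\tR(\tau)}.
\end{equation}
M\"uller-Hermes and Reeb \cite{mhr} showed that $\Delta\geqslant0$ for positive trace preserving (ptp)
maps, so \eqref{old} itself is known to survive without complete positivity. For cptp maps, recovery
bounds \cite{junge,sbt,rubboli} can be inserted into \eqref{gibbs}, or one can apply the multivariate
Golden--Thompson inequality of Sutter, Berta and Tomamichel \cite{sbt} directly. The resulting
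refinements involve an average over all modular rotations.

Two recent works are closest in spirit to ours. Yang \cite{yang} gives an exact Poisson formula for
$\Delta$, for cptp maps and strictly positive states, and derives from it a dimension-free bound at a
single interior point of the interpolation strip. Wang \cite{wang} determines the sharp constants in the
$L_p$-regularity inequalities for quantum Markov semigroups. These compare entropy production and
Dirichlet forms of different orders, and are infinitesimal relatives of the comparison studied here.

We ask how much of the slack in \eqref{dw} must be present in \eqref{old}. For probability vectors and
stochastic maps all of it must, because a geometric mean never exceeds a power mean of positive order.
For matrices the answer turns out to be different. Our contributions are as follows.
\begin{itemize}
\item For ptp maps, nonnegative matrices with $\supp(\tau)\subseteq\supp(\sigma)$, and each
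$p\in(0,1)$, we add to \eqref{old} a remainder that is an explicit function of the slack in
\eqref{dw}. No rotation, dimension or spectral bound appears in it. The bounds improve monotonically as
$p$ decreases, and their linear form carries a stability term (Theorem~\ref{main}).
\item We show that no better dimension-independent function exists, at any $p\in(0,1)$ and any value of
the slack, even for partial traces and strictly positive matrices (Theorem~\ref{optimal}).
\end{itemize}
For instance, $p=1/2$ gives
\begin{equation}
\tr\tR(\tau)\leqslant\tr\tau-\frac{\pi}{4}\left\{\tr\tau-
\left\|\sigma^{1/4}\cN^\dag\left[\cN(\sigma)^{-1/4}\cN(\tau)^{1/2}\cN(\sigma)^{-1/4}\right]
\sigma^{1/4}\right\|_2^2\right\},
\end{equation}
where the term in braces is nonnegative and $\pi/4$ cannot be increased. We do not claim that our bound
at a fixed $p$ dominates the rotation-averaged bounds on every instance, since those depend on other data.

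We write $\|\cdot\|_r$ for the Schatten norms, $\|\cdot\|$ for the operator norm, and
$\strip\equiv\{z:0\leqslant\re z\leqslant1\}$. Besides the three-lines theorem, we need the following
classical results. The Russo--Dye theorem \cite[Section 2.3]{bhatia} says that a positive map
$\mathcal{M}$ satisfies
\begin{equation}
\label{rd}
\|\mathcal{M}(X)\|\leqslant\|\mathcal{M}(\eye)\|\,\|X\|
\end{equation}
for all $X$, Hermitian or not. The Schwarz--Pick lemma says that analytic self-maps of the unit disc do
not increase hyperbolic distance. By F.~Riesz's factorization, an analytic function $G\not\equiv0$ on the
disc with $|G|\leqslant1$ is a Blaschke product times a zero-free analytic function of modulus at most
$1$ (see \cite[Chapters I and II]{garnett} for both). Finally, if $f$ is continuous on $\strip$,
analytic inside, and $|f|\leqslant1$, then Hirschman's inequality \cite{hirschman}, with the nonpositive
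contribution of the line $\re z=1$ dropped, gives
\begin{equation}
\label{hirsch}
\log|f(p)|\leqslant\int_{-\infty}^{\infty}\frac{\sin\pi p}{2(\cosh\pi t-\cos\pi p)}\log|f(it)|\,dt,
\qquad 0<p<1.
\end{equation}

\section{Main result}

For a nonnegative matrix $X$, the powers $X^z$ ($z\in\mathbb{C}$) and $\log X$ are taken on the support
of $X$ and are zero on its kernel. Thus $\Pi_X\equiv X^0$ is the support projector, and we put
$\Pi^\bot\equiv\eye-\Pi$ for any projector $\Pi$.

\begin{definition}
Let $\cN$ be ptp, and let $\sigma$ and $\tau\neq0$ be nonnegative with
$\supp(\tau)\subseteq\supp(\sigma)$. Put $\omega\equiv\cN(\tau)$, $\eta\equiv\cN(\sigma)$, and
\begin{equation}
H\equiv\log\sigma+\cN^\dag(\log\omega-\log\eta),\qquad
T(z)\equiv\sigma^{z/2}\cN^\dag\big(\eta^{-z/2}\omega^z\eta^{-z/2}\big)\sigma^{z/2}.
\end{equation}
Let $P$ be the projector onto $\supp(\sigma)\cap\ker\cN^\dag(\Pi_\omega^\bot)$. Define
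\begin{equation}
\tR(\tau)\equiv\Pi_\tau e^{\Pi_\tau H\Pi_\tau}\Pi_\tau,\qquad
\cR_0(\tau)\equiv Pe^{PHP}P,\qquad
\cR_p(\tau)\equiv T(p)^{1/p}\quad(0<p<1),
\end{equation}
and let $\Theta_p\equiv\tr\cR_p(\tau)$ for $0\leqslant p<1$.
\end{definition}

Here $\tR$ is the map of Ref.~\cite{sharma}. By Lemma~\ref{lem-zero}, $\Pi_\tau\leqslant P$. In
particular $\Theta_0>0$, and we shall see that $\Theta_0\geqslant\tr\tR(\tau)$, so a bound on $\Theta_0$
is the stronger statement. If $\sigma$ and $\omega$ are strictly positive, then $P=\eye$ and
$\cR_0(\tau)$ is the right side of \eqref{ruskai-map}. If $\tau$ is strictly positive, then
$\cR_0(\tau)=\tR(\tau)$. All these maps are homogeneous of degree one in $\tau$, so we normalize
$\tr\tau=1$.

For $0<p<1$, $y\in[0,1]$ and nonnegative matrices $X,Y$, let
\begin{gather}
\Lambda_p(y)\equiv2\pi\cot\Big(\frac{\pi p}{2}\Big)\frac{1-y^{p/2}}{1+y^{p/2}},\qquad
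\kappa_p\equiv\frac{\pi p}{2}\cot\Big(\frac{\pi p}{2}\Big),\\
J_p(X,Y)\equiv\frac1p\tr\left[(1-p)X+pY-X^{1-p}Y^p\right].
\end{gather}
The function $\Lambda_p$ is decreasing and $\Lambda_p(1)=0$. Expanding in eigenbases of $X$ and $Y$ and
using the weighted arithmetic-geometric mean inequality shows that $J_p(X,Y)\geqslant0$, with equality
only if $X=Y$. Note that $J_{1/2}(X,Y)=\|\sqrt X-\sqrt Y\|_2^2$.

\begin{theorem}[Trace inequality with remainder]
\label{main}
Let $\cN$ be ptp, $\sigma$ nonnegative, and $\tau$ a density matrix with
$\supp(\tau)\subseteq\supp(\sigma)$. For every $p\in(0,1)$, we have $\Theta_p\leqslant1$,
\begin{equation}
\label{nonlinear}
\tr\tR(\tau)\leqslant\Theta_0\leqslant\exp\left[-\Lambda_p(\Theta_p)\right],
\end{equation}
and
\begin{equation}
\label{linear}
1-\Theta_0\geqslant\kappa_p\left\{1-\Theta_p+J_p\left[\cR_0(\tau),\cR_p(\tau)\right]\right\}.
\end{equation}
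Moreover, $p\mapsto\Lambda_p(\Theta_p)$ is nonincreasing on $(0,1)$ and tends to $-\log\Theta_0$ as
$p\downarrow0$.
\end{theorem}

\begin{proof}
For a density matrix $\rho$, define
\begin{equation}
G_\rho(z)\equiv\tr\rho^{1-z}T(z).
\end{equation}
This is a finite linear combination of functions $e^{\lambda z}$ with real $\lambda$, so it is entire
and bounded on $\strip$. It is nonnegative for real $z$ because $\cN^\dag$ is positive.

We first show that $|G_\rho|\leqslant1$ on $\strip$. For real $t$,
\begin{equation}
|G_\rho(it)|\leqslant\|T(it)\|\leqslant
\big\|\cN^\dag\big(\eta^{-it/2}\omega^{it}\eta^{-it/2}\big)\big\|\leqslant1,
\end{equation}
where the first inequality uses $\|\rho^{1-it}\|_1=1$, and the last uses \eqref{rd} and
$\cN^\dag(\eye)=\eye$. For the other edge, consider the Petz map
$\cP(X)\equiv\sigma^{1/2}\cN^\dag(\eta^{-1/2}X\eta^{-1/2})\sigma^{1/2}$. Its adjoint is positive and
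$\cP^\dag(\eye)=\Pi_\eta$. By \eqref{rd} and duality, $\|\cP(X)\|_1\leqslant\|X\|_1$ for all $X$. Hence
\begin{equation}
|G_\rho(1+it)|\leqslant\|T(1+it)\|_1\leqslant
\big\|\cP\big(\eta^{-it/2}\omega^{1+it}\eta^{-it/2}\big)\big\|_1\leqslant\tr\omega=1.
\end{equation}
The three-lines theorem now gives $|G_\rho|\leqslant1$ on $\strip$. By H\"older's inequality and its
equality case,
\begin{equation}
\label{holder}
\max_\rho G_\rho(p)^{1/p}=\Theta_p,\qquad 0<p<1,
\end{equation}
and so $\Theta_p\leqslant1$.

Next we prove the monotonicity. Let $0<q<p<1$, and let $\rho$ attain the maximum in \eqref{holder} at
$q$. Then
\begin{equation}
\Lambda_q(\Theta_q)=\Lambda_q\big[G_\rho(q)^{1/q}\big]
\geqslant\Lambda_p\big[G_\rho(p)^{1/p}\big]\geqslant\Lambda_p(\Theta_p),
\end{equation}
where the first inequality is Lemma~\ref{lem-sp}, and the second follows from \eqref{holder} since
$\Lambda_p$ is decreasing. Writing $\Lambda_q(y)=2\pi\cot(\pi q/2)\tanh(-\frac q4\log y)$, we see that,
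as $q\downarrow0$,
\begin{equation}
\label{limit}
y_q\to y_0>0\quad\Longrightarrow\quad\Lambda_q(y_q)\to-\log y_0.
\end{equation}
Lemma~\ref{lem-zero} gives $\Theta_q\to\Theta_0$. This proves the last sentence of the theorem, and with
it the second inequality in \eqref{nonlinear}.

For the first inequality, take $\rho=\tR(\tau)/\tr\tR(\tau)$. Since $\Pi_\rho=\Pi_\tau\leqslant P$,
\begin{equation}
-\log\tr\tR(\tau)=\tr\rho(\log\rho-H)=S[\rho\|\cR_0(\tau)]\geqslant-\log\Theta_0,
\end{equation}
where the inequality is the nonnegativity of the relative entropy of two density matrices.

It remains to prove \eqref{linear}. Let $\rho$ be any density matrix with $\Pi_\rho\leqslant P$. By
Lemma~\ref{lem-zero}, $G_\rho(0)=1$ and $G_\rho'(0)=\tr\rho(H-\log\rho)=-S[\rho\|\cR_0(\tau)]$. Thus
$G_\rho(q)^{1/q}\to\exp\{-S[\rho\|\cR_0(\tau)]\}$ as $q\downarrow0$, and Lemma~\ref{lem-sp} together with
\eqref{limit} yields
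\begin{equation}
\label{pointwise}
S[\rho\|\cR_0(\tau)]\geqslant\Lambda_p\big[G_\rho(p)^{1/p}\big].
\end{equation}
Choose $\rho=\cR_0(\tau)/\Theta_0$, and put $\varepsilon\equiv-\log\Theta_0$ and
$\gamma\equiv G_\rho(p)$. Then \eqref{pointwise} reads $\varepsilon\geqslant\Lambda_p(\gamma^{1/p})$, and
\begin{align}
1-\Theta_p+J_p[\cR_0(\tau),\cR_p(\tau)]
&=1-\Theta_0+\frac{\Theta_0}{p}\left(1-e^{p\varepsilon}\gamma\right)\\
&\leqslant1-\Theta_0+\Theta_0\left(\kappa_p^{-1}-1\right)\left(e^\varepsilon-1\right)\\
&=\kappa_p^{-1}(1-\Theta_0),
\end{align}
where the first equality uses $\tr\cR_0(\tau)^{1-p}\cR_p(\tau)^p=\Theta_0^{1-p}\gamma$, and the
inequality is Lemma~\ref{lem-scalar}.
\end{proof}

The next theorem, proved in Appendix~\ref{app-opt}, shows that the remainder cannot be improved.

\begin{theorem}[Optimality]
\label{optimal}
Fix $p\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $\sigma,\tau$ range over the strictly positive density matrices on
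$\mathbb{C}^3\otimes\mathbb{C}^D$, for all $D$, and let $\cN$ be the partial trace over $\mathbb{C}^3$.
The closure of the set of pairs $(\Theta_0,\Theta_p)$ so obtained is
\begin{equation}
\label{region}
\left\{(x,y)\in[0,1]^2: x\leqslant e^{-\Lambda_p(y)}\right\}.
\end{equation}
\item[(b)] The largest $\kappa$ for which $1-\Theta_0\geqslant\kappa(1-\Theta_p)$ holds in all dimensions
is $\kappa_p$. This remains so if one allows only $\tau=\rho^{ABC}$, $\sigma=\rho^{AB}\otimes\eye^C$ and
$\cN=\tr_A$, with $\rho^{ABC}$ a strictly positive density matrix. In that case
$\Theta_0=\tr\exp(\log\rho^{AB}+\log\rho^{BC}-\log\rho^B)$.
\end{enumerate}
\end{theorem}

\section{Discussion}

We keep the hypotheses of Theorem~\ref{main}. Its remainder vanishes only when $\Theta_0=1$. Indeed, if
$\Theta_p=1$ for one $p\in(0,1)$, then by \eqref{holder} some $G_\rho$ takes the value $1$ inside
$\strip$ and is therefore constant. Hence $\Theta_q=1$ for all $q\in(0,1)$, and $\Theta_0=1$ by
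Lemma~\ref{lem-zero}. Conversely, if $\Theta_0=1$, then \eqref{linear} forces $\Theta_p=1$ and
$\cR_p(\tau)=\cR_0(\tau)$ for all $p\in(0,1)$. Exact conditions of this kind are familiar from the theory
of sufficiency \cite{datta-wilde,vlw}. Theorem~\ref{main} makes them quantitative. For example,
\eqref{linear} at $p=1/2$ and the estimate $\|X^2-Y^2\|_1\leqslant(\|X\|_2+\|Y\|_2)\|X-Y\|_2$ give
\begin{equation}
\left\|\cR_0(\tau)-\cR_{1/2}(\tau)\right\|_1^2\leqslant\frac{16}{\pi}(1-\Theta_0).
\end{equation}
So when $\Theta_0$ is close to $1$, the exponential is close to its two-step Lie--Trotter approximant,
however large the logarithms in the exponent may be.

The proof also strengthens the monotonicity of relative entropy. For $\alpha\in(0,1)$, the R\'enyi
relative entropy difference of Seshadreesan, Berta and Wilde \cite{sbw} is, in our notation,
$\Delta_\alpha(\tau,\sigma,\cN)\equiv(\alpha-1)^{-1}\log G_\tau(1-\alpha)$. Since
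$S[\tau\|\cR_0(\tau)]=\Delta(\tau,\sigma,\cN)$, choosing $\rho=\tau$ and $p=1-\alpha$ in
\eqref{pointwise} gives, for every ptp map,
\begin{equation}
\label{renyi}
\Delta(\tau,\sigma,\cN)\geqslant2\pi\tan\Big(\frac{\pi\alpha}{2}\Big)
\tanh\Big[\frac{1-\alpha}{4}\Delta_\alpha(\tau,\sigma,\cN)\Big].
\end{equation}
As noted at the end of Appendix~\ref{app-opt}, this too is the best dimension-independent bound at every
value of $\Delta_\alpha$ in $(0,\infty)$.

\section{Conclusions and Acknowledgements}

We have found the best dimension-independent remainder for \eqref{old} in terms of any one of the
Datta--Wilde traces of order $p\in(0,1)$. It is valid for positive maps and singular matrices, and it is
already optimal for partial traces. Our extremal examples have unbounded dimension, and we have not
determined the best remainder in a fixed dimension.

Several ideas are borrowed. The bound $|G_\rho|\leqslant1$ is the interpolation argument of Beigi
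\cite{beigi}, with the observation of M\"uller-Hermes and Reeb \cite{mhr} that positivity suffices for
it. Differentiating at the edge of the strip is standard in the recovery literature
\cite{junge,sbt,yang}. Lemma~\ref{lem-sp} combines textbook function theory, and \eqref{pointwise} is a
form of Julia's lemma. The use of a bounded analytic multiplier to produce ordered operators in
Lemma~\ref{lem-real} was suggested by the endomorphisms of standard subspaces of Longo and Witten
\cite{longo-witten}.

\appendix

\section{Lemmata}

We use first-order perturbation theory in the following form \cite[Chapter II]{kato}. Let
$Z(q)=Z_0+qZ_1+o(q)$ be Hermitian, and let $Q$ be the eigenprojector of $Z_0$ for an eigenvalue
$\lambda$. Then the eigenvalues of $Z(q)$ that tend to $\lambda$ as $q\downarrow0$ are
$\lambda+q\mu_j+o(q)$, where the $\mu_j$ are the eigenvalues of $QZ_1Q$ on the range of $Q$.

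\begin{lemma}
\label{lem-zero}
We have $\Pi_\tau\leqslant P$, $T(0)P=P$, $PT'(0)P=PHP$, and $\lim_{q\downarrow0}\Theta_q=\Theta_0$.
\end{lemma}

\begin{proof}
The nonnegative matrices $\tau$ and $\cN^\dag(\Pi_\omega^\bot)$ satisfy
$\tr\tau\cN^\dag(\Pi_\omega^\bot)=\tr\omega\Pi_\omega^\bot=0$. Their product therefore vanishes, and
$\Pi_\tau\leqslant P$.

Since $\tau\leqslant c\sigma$ for some $c>0$, we have $\Pi_\omega\leqslant\Pi_\eta$. Hence
$T(0)=\Pi_\sigma[\eye-\cN^\dag(\Pi_\omega^\bot)]\Pi_\sigma$. This matrix lies between $0$ and $\eye$, and
$P$ is its eigenprojector for the eigenvalue $1$.

Because $\tr\cN(P)\Pi_\omega^\bot=0$, the matrix $\cN(P)$ is supported in $\supp(\omega)$. For
$Y\geqslant0$ we have $0\leqslant\cN(PYP)\leqslant\|Y\|\cN(P)$, so
$\cN(PYP)=\Pi_\omega\cN(PYP)\Pi_\omega$. This extends to all $Y$ by linearity. Taking adjoints of these
maps,
\begin{equation}
\label{compress}
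P\cN^\dag(X)P=P\cN^\dag(\Pi_\omega X\Pi_\omega)P\quad\text{for all }X.
\end{equation}
The product rule and $\cN^\dag(\Pi_\omega)P=\Pi_\sigma P=P$ give
\begin{equation}
PT'(0)P=P(\log\sigma)P+P\cN^\dag\left[\log\omega-\tfrac12(\log\eta)\Pi_\omega
-\tfrac12\Pi_\omega\log\eta\right]P,
\end{equation}
which equals $PHP$ by \eqref{compress}.

Let $\mu_j$ be the eigenvalues of $PHP$ on the range of $P$. As $q\downarrow0$, the nonnegative matrix
$T(q)$ has eigenvalues $1+q\mu_j+o(q)$, and its other eigenvalues stay below a constant less than $1$.
Thus $\tr T(q)^{1/q}\to\sum_je^{\mu_j}=\Theta_0$.
\end{proof}

\begin{lemma}
\label{lem-sp}
Let $G$ be analytic in the interior of $\strip$, with $|G|\leqslant1$ there and $G\geqslant0$ on $(0,1)$.
Then
\[
\Lambda_p\big[G(p)^{1/p}\big]=2\pi\cot\Big(\frac{\pi p}{2}\Big)\frac{1-\sqrt{G(p)}}{1+\sqrt{G(p)}}
\]
is a nonincreasing function of $p\in(0,1)$.
\end{lemma}

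\begin{proof}
The claim is clear for constant $G$, so assume that $G$ is nonconstant and hence $|G|<1$. The map
$\zeta(z)\equiv[1-\tan(\pi z/2)]/[1+\tan(\pi z/2)]$ takes the open strip conformally onto the unit disc,
and takes $(0,1)$ onto $(-1,1)$. We regard $G$ as a function of $\zeta$.

Although $G$ need not have an analytic square root, there is an analytic $g$ with $|g|\leqslant1$ and
$|g|^2=G$ on $(-1,1)$. To see this, note that the nonreal zeros of $G$ occur in conjugate pairs because
$G$ is real on $(-1,1)$, and its real zeros have even order because it is nonnegative there. Let $b$ be
the Blaschke product formed from the zeros in the upper half disc, with their multiplicities, and the
real zeros, with half their multiplicities. Riesz's factorization gives
\begin{equation}
G(\zeta)=b(\zeta)\,\overline{b(\bar\zeta)}\,h(\zeta)^2,\qquad |h|\leqslant1,
\end{equation}
where $h$ is an analytic square root of the zero-free factor. Take $g\equiv bh$. By the maximum
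principle, $g$ maps the open disc into itself.

Let $\mathrm{d}$ be the hyperbolic distance, normalized so that
$\mathrm{d}(0,\zeta)=\log\frac{1+|\zeta|}{1-|\zeta|}$. Put
$\theta(p)\equiv[1-\sqrt{G(p)}]/[1+\sqrt{G(p)}]$, with $G$ again viewed on the strip. For $0<q<p<1$,
\begin{align}
\log\frac{\theta(p)}{\theta(q)}
&=\mathrm{d}[0,g(\zeta(q))]-\mathrm{d}[0,g(\zeta(p))]
\leqslant\mathrm{d}[g(\zeta(q)),g(\zeta(p))]\\
&\leqslant\mathrm{d}[\zeta(q),\zeta(p)]=\log\frac{\tan(\pi p/2)}{\tan(\pi q/2)},
\end{align}
by the triangle inequality and then the Schwarz--Pick lemma.
\end{proof}

\begin{lemma}
\label{lem-scalar}
If $0<p<1$, $0\leqslant\gamma\leqslant1$ and $\varepsilon\geqslant\Lambda_p(\gamma^{1/p})$, then
$1-e^{p\varepsilon}\gamma\leqslant p(\kappa_p^{-1}-1)(e^\varepsilon-1)$.
\end{lemma}

\begin{proof}
Put $c\equiv\kappa_p^{-1}-1$, $u\equiv p\varepsilon$, $v\equiv cp\varepsilon$, and
$b\equiv(u+v)/4=\varepsilon\tan(\pi p/2)/(2\pi)$. From $\tan x\geqslant x+x^3/3$ on $[0,\pi/2)$ we get
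$c\geqslant\pi^2p^2/12\geqslant3p^2/4$. Hence
\begin{equation}
pc(e^\varepsilon-1)\geqslant pc(\varepsilon+\varepsilon^3/6)\geqslant v+u^3/8,
\end{equation}
and it suffices to show that $e^u\gamma\geqslant1-v-u^3/8$. This is trivial unless $u<2$ and $v<1$,
which we now assume. In particular $b<3/4$.

The hypothesis says that $\sqrt\gamma\geqslant(1-b)/(1+b)$. Equivalently,
$e^u\gamma\geqslant e^{-v-r}$ with $r\equiv4(\artanh b-b)\geqslant0$. The function
$(\artanh b-b)/b^3$ is increasing and $\artanh(3/4)=\frac12\log7<1$. Therefore
\begin{equation}
r\leqslant\frac{64}{27}b^3=\Big(\frac23\cdot\frac u2+\frac13\cdot v\Big)^3
\leqslant\frac{u^3}{12}+\frac{v^3}{3},
\end{equation}
where the last step is convexity. Finally, since $v<1$,
\[
e^{-v-r}\geqslant e^{-v}-r\geqslant1-v+\frac{v^2}{2}-\frac{v^3}{6}-\frac{u^3}{12}-\frac{v^3}{3}
\geqslant1-v-\frac{u^3}{12}.\qedhere
\]
\end{proof}

\section{Proof of optimality}
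\label{app-opt}

We first show that a pair of ordered matrices can imitate a prescribed analytic function.

\begin{lemma}
\label{lem-real}
Let $g$ be analytic in a neighbourhood of $\strip$, with $|g|\leqslant1$ on $\strip$, $|g(it)|=1$ for
real $t$, and $g(0)=1$. For every $p\in(0,1)$ and $\delta>0$, there are matrices $0<X\leqslant Y$ and a
unit vector $\varphi$ such that
\begin{equation}
\label{approx}
\big|\braket{\varphi|(\log X-\log Y)|\varphi}-2g'(0)\big|<\delta,\qquad
\big\|X^{p/2}Y^{-p/2}\varphi-g(p)\varphi\big\|<\delta.
\end{equation}
\end{lemma}

\begin{proof}
We construct unbounded operators, then make them bounded, and then compress them to finite dimension.

\emph{Unbounded operators.} On $L^2(\mathbb{R})$, let $K\equiv-2i\,d/ds$, which multiplies the Fourier
transform $\hat h(k)=\int h(s)e^{-iks}ds$ by $2k$. Let $U$ be the unitary operator of multiplication by
$g(is)$. Put
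\begin{equation}
Y_\infty\equiv e^K,\qquad X_\infty\equiv U^\dag Y_\infty U.
\end{equation}
Suppose that $\hat h\in C_c^\infty(\mathbb{R})$. Then $h$ is entire, it decays rapidly and uniformly in
horizontal strips, and $(Y_\infty^{1/2}h)(s)=h(s-i)$. The function $g(is)h(s)$ is analytic near
$-1\leqslant\im s\leqslant0$ and decays in the same way there. Shifting the contour shows that
$e^k\widehat{Uh}(k)$ is the Fourier transform of $g(1+is)h(s-i)$. Thus $Uh$ is in the domain of
$Y_\infty^{1/2}$, and
\begin{equation}
\|X_\infty^{1/2}h\|^2=\|Y_\infty^{1/2}Uh\|^2=\int|g(1+is)h(s-i)|^2ds\leqslant\|Y_\infty^{1/2}h\|^2.
\end{equation}
Such $h$ form a core for $Y_\infty^{1/2}$, so $X_\infty\leqslant Y_\infty$ as closed quadratic forms.
Resolvents reverse this order \cite[Theorem VI.2.21]{kato}:
\begin{equation}
\label{resolvent}
(Y_\infty+n)^{-1}\leqslant(X_\infty+n)^{-1},\qquad n>0.
\end{equation}

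Let $\varphi\in C_c^\infty(\mathbb{R})$ be a unit vector. It lies in the domains of $\log Y_\infty=K$ and
$\log X_\infty=U^\dag KU$, and
\begin{equation}
[(\log X_\infty-\log Y_\infty)\varphi](s)=2\,\frac{g'(is)}{g(is)}\,\varphi(s).
\end{equation}
Define an analytic function $F:\strip\to L^2(\mathbb{R})$, of norm at most $1$, by
\begin{equation}
[F(z)](s)\equiv\frac{g(z+is)}{g(is)}\,\varphi(s).
\end{equation}
Since $Y_\infty^{it/2}$ is the translation $h(s)\mapsto h(s+t)$, we have
$F(it)=X_\infty^{it/2}Y_\infty^{-it/2}\varphi$. We fix $\varphi$ with support so close to $0$ that
\begin{equation}
\label{approx-inf}
\big|\braket{\varphi|(\log X_\infty-\log Y_\infty)|\varphi}-2g'(0)\big|<\delta,\qquad
\|F(p)-g(p)\varphi\|<\delta.
\end{equation}

\emph{Bounded operators.} For $n\geqslant2$, let $f_n(\lambda)\equiv n-(n^2-1)/(\lambda+n)$, and put
$X_n\equiv f_n(X_\infty)$ and $Y_n\equiv f_n(Y_\infty)$. By \eqref{resolvent},
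\begin{equation}
n^{-1}\eye\leqslant X_n\leqslant Y_n\leqslant n\eye.
\end{equation}
For $\lambda>0$, the number $f_n(\lambda)$ lies between $1$ and $\lambda$ and tends to $\lambda$. The
spectral theorem and dominated convergence give $(\log X_n)\varphi\to(\log X_\infty)\varphi$ and
$X_n^{it}\to X_\infty^{it}$ strongly, and likewise for $Y_n$.

The function $F_n(z)\equiv X_n^{z/2}Y_n^{-z/2}\varphi$ is entire and bounded on $\strip$. Its norm is at
most $1$ on both edges, because $\|X_n^{1/2}Y_n^{-1/2}\|\leqslant1$, and hence on all of $\strip$. Also,
$F_n(it)\to F(it)$ for every real $t$. Apply \eqref{hirsch} to $\frac12\braket{\xi|F_n(z)-F(z)}$ and take
the supremum over unit vectors $\xi$. This gives
\begin{equation}
\log\frac{\|F_n(p)-F(p)\|}{2}\leqslant\int_{-\infty}^\infty\frac{\sin\pi p}{2(\cosh\pi t-\cos\pi p)}
\log\frac{\|F_n(it)-F(it)\|}{2}\,dt.
\end{equation}
The integrand is nonpositive and tends pointwise to $-\infty$, so $F_n(p)\to F(p)$ by Fatou's lemma. In
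view of \eqref{approx-inf}, the pair $X_n,Y_n$ satisfies \eqref{approx} for some $n$, which we fix.

\emph{Matrices.} Let $E_m$ be finite rank projectors increasing to $\eye$, with $E_m\varphi=\varphi$. The
operators $E_mX_nE_m+E_m^\bot$ and $E_mY_nE_m+E_m^\bot$ are ordered, have spectra in $[1/n,n]$, and
converge strongly to $X_n$ and $Y_n$. By polynomial approximation, their logarithms and real powers also
converge strongly, with uniformly bounded norms. They therefore satisfy \eqref{approx} for large $m$.
Take $X$ and $Y$ to be their restrictions to the range of $E_m$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{optimal}]
(a) By Theorem~\ref{main}, all pairs lie in the closed set \eqref{region}. For the converse it is enough
to approximate points with $0<y<1$ and $0<x\leqslant e^{-\Lambda_p(y)}$, since these are dense in it.

Put $a\equiv-(\log x)/(2\pi)>0$ and $w(z)\equiv\tan(\pi z/2)$. The condition on $(x,y)$ says that
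$0<(1-y^{p/2})/(1+y^{p/2})\leqslant a\,w(p)$. So there is $c\geqslant0$ with
\begin{equation}
\frac{a\,w(p)}{1+c\,w(p)^2}=\frac{1-y^{p/2}}{1+y^{p/2}}.
\end{equation}
Define
\begin{equation}
g\equiv\frac{1-aw+cw^2}{1+aw+cw^2}.
\end{equation}
As a rational function of $w$, this is finite at infinity and has poles only in $\re w<0$. Moreover,
\begin{equation}
|1+aw+cw^2|^2-|1-aw+cw^2|^2=4a(1+c|w|^2)\re w.
\end{equation}
The meromorphic function $w(z)$ maps $\strip$ into $\{\re w\geqslant0\}\cup\{\infty\}$ and maps the
imaginary axis into itself. Hence $g$ satisfies the hypotheses of Lemma~\ref{lem-real}, with
$2g'(0)=\log x$ and $g(p)=y^{p/2}$. We obtain $0<X\leqslant Y$ and $\varphi$ on some $\mathbb{C}^d$ for
which
\begin{equation}
x_1\equiv\exp\braket{\varphi|(\log X-\log Y)|\varphi},\qquad
y_1\equiv\big\|X^{p/2}Y^{-p/2}\varphi\big\|^{2/p}
\end{equation}
are as close to $x$ and $y$ as we wish.

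We now split $Z\equiv Y-X$ into two blocks that contribute almost nothing to $\Theta_0$ and $\Theta_p$.
Let $D=2d$, and identify $\mathbb{C}^d$ with the first summand of
$\mathbb{C}^D=\mathbb{C}^d\oplus\mathbb{C}^d$. For $M>0$, put
\begin{equation}
W_{\pm1}\equiv\begin{pmatrix}Z^{1/2}\\ \pm M\eye\end{pmatrix},\qquad
\sigma_{\pm1}\equiv\tfrac12W_{\pm1}W_{\pm1}^\dag,\qquad
\sigma_0\equiv X\oplus\eye,
\end{equation}
so that $\sum_j\sigma_j=Y\oplus(1+M^2)\eye$. Label a basis of $\mathbb{C}^3$ by $j\in\{-1,0,1\}$. For
$\nu>0$, let
\begin{equation}
\label{example}
\sigma\equiv\sum_j\ketbra{j}\otimes(\sigma_j+\nu\eye),\qquad
\tau\equiv\ketbra{0}\otimes\ketbra{\varphi}.
\end{equation}
Then $\omega=\ketbra{\varphi}$, $\eta=\sum_j\sigma_j+3\nu\eye$ and $P=\eye\otimes\ketbra{\varphi}$. Each
of the three diagonal blocks of $T(p)$ has rank one, and we find
\begin{equation}
\Theta_0=\sum_j\exp\braket{\varphi|[\log(\sigma_j+\nu\eye)-\log\eta]|\varphi},\qquad
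\Theta_p=\sum_j\big\|(\sigma_j+\nu\eye)^{p/2}\eta^{-p/2}\varphi\big\|^{2/p}.
\end{equation}

Let $\nu\downarrow0$. The terms with $j=0$ tend to $x_1$ and $y_1$. The vector $\varphi$ is not in the
range of $W_{\pm1}$, so $\braket{\varphi|\log(\sigma_{\pm1}+\nu\eye)|\varphi}\to-\infty$, and the other
two terms of $\Theta_0$ tend to $0$. The other two terms of $\Theta_p$ tend to
$\braket{\xi|\sigma_{\pm1}^p|\xi}^{1/p}$, where $\xi\equiv Y^{-p/2}\varphi$. The identity
$(WW^\dag)^p=W(W^\dag W)^{p-1}W^\dag$ gives
\begin{equation}
\braket{\xi|\sigma_{\pm1}^p|\xi}=2^{-p}\braket{\xi|Z(Z+M^2\eye)^{p-1}|\xi}
\leqslant\|Z\|\,\|\xi\|^2M^{2p-2}.
\end{equation}
Since $p<1$, choosing $M$ large and then $\nu$ small brings $(\Theta_0,\Theta_p)$ arbitrarily close to
$(x_1,y_1)$.

The matrix $\sigma$ is strictly positive, and normalizing it changes neither $\Theta_0$ nor $\Theta_p$.
To make $\tau$ strictly positive, replace it by $(1-\mu)\tau+\mu\eye/(3D)$ and let $\mu\downarrow0$. The
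quantity $\Theta_p$ is continuous in $\mu$. The exponent $H$ becomes $H+o(1)-LP^\bot$ with
$L\equiv\log(D/\mu)\to\infty$. Perturbation theory, applied to $-P^\bot+L^{-1}[H+o(1)]$, shows that
$\tr P$ eigenvalues of this exponent tend to those of $PHP$ on the range of $P$, while the others tend to
$-\infty$. So $\Theta_0$ also converges to its value at $\mu=0$. This proves (a).

(b) The constant $\kappa_p$ is admissible by \eqref{linear}. On the curve $x=e^{-\Lambda_p(y)}$, we have
$(1-x)/(1-y)\to\kappa_p$ as $y\uparrow1$. Given $\kappa>\kappa_p$, part (a) therefore provides strictly
positive density matrices $\sigma^{AB},\tau^{AB}$ such that, for $\cN=\tr_A$,
\begin{equation}
\label{violate}
\delta_0(\tau)<\kappa\,\delta_p(\tau),\qquad\text{where }\ \delta_q(X)\equiv\tr X-\tr\cR_q(X).
\end{equation}
This proves the first claim. For the second, take a small $\lambda>0$ and set
\begin{equation}
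\rho^{ABC}\equiv\lambda\tau\otimes\ketbra{0}^C+(\sigma-\lambda\tau)\otimes\ketbra{1}^C.
\end{equation}
This is a strictly positive density matrix with $\rho^{AB}=\sigma$. All the matrices involved are block
diagonal in $C$. Hence, for $q\in\{0,p\}$, the triple $(\rho^{ABC},\rho^{AB}\otimes\eye^C,\tr_A)$ has
\begin{equation}
1-\Theta_q=\lambda\,\delta_q(\tau)+\delta_q(\sigma-\lambda\tau).
\end{equation}
The last term is smooth in $\lambda$ near $0$. It vanishes at $\lambda=0$ because
$\cR_q(\sigma)=\sigma$, and by Theorem~\ref{main} it is nonnegative for both signs of $\lambda$. It is
therefore $O(\lambda^2)$. By \eqref{violate}, $1-\Theta_0<\kappa(1-\Theta_p)$ for small $\lambda>0$.
\end{proof}

The examples \eqref{example} also show that \eqref{renyi} is optimal. Take $p=1-\alpha$, $y\in(0,1)$ and
$x=e^{-\Lambda_p(y)}$. As $\nu\downarrow0$, we have $\Delta(\tau,\sigma,\cN)\to-\log x_1$ and
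$G_\tau(p)\to|\braket{\varphi|X^{p/2}Y^{-p/2}|\varphi}|^2$. By \eqref{approx}, the pair
$(\Delta,\Delta_\alpha)$ thus comes arbitrarily close to $(\Lambda_p(y),-\log y)$, at which \eqref{renyi}
is an equality.

\end{document}
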